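# Recognizing Voronoi Partitions is Complete for the Existential Theory of the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical exact algorithms for k-means enumerate the Voronoi partitions of the data, or a linear relaxation of that family. We study the problem of deciding whether a given partition of $n$ points of $\mathbb{Q}^d$ into $k$ classes is a Voronoi partition. Linear programming answers this when $d=1$ or $k\le d+1$. We prove that the problem is $\exists\mathbb{R}$-complete for every fixed $d\ge2$, with $k$ part of the input, and also for $k=d+2$, with $d$ part of the input. As a consequence, it is $\exists\mathbb{R}$-complete to decide whether inserting any number of new points can make the globally optimal k-means clustering agree with a given partition of a planar set. When this is possible, it may take $2^{2^{\Omega(n^{1/6})}}$ insertions. Fitting a nearest-prototype classifier with a given number of prototypes to planar data of two colours is $\exists\mathbb{R}$-complete as well.

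*Keywords:* clustering, Voronoi diagrams, power diagrams, existential theory of the reals

## 1. Introduction

Let $S$ be a set of $n$ points in $\mathbb{R}^d$. An optimal k-means clustering splits $S$ into $k$ nonempty clusters so as to minimize the sum of squared distances from the points to their centroids. It sends every point to its nearest centroid, so it is a *Voronoi partition*. Inaba, Katoh and Imai [2] find it by enumerating all such partitions, which are described by quadratic inequalities.

Tîrnăucă, Gómez-Pérez, Balcázar and Montaña [1] make this approach implementable. They treat the squared norms of the centres as new variables, so that all the inequalities become linear. They point out that this step cannot be reversed, and hence may produce spurious candidates. They also report that simple rules for discarding infeasible candidates speed up their code, and they propose to store all Voronoi partitions in order to handle later insertions. All three remarks lead to one question:

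*Given a partition of a finite point set, how hard is it to tell whether it is a Voronoi partition?*

We show that it is as hard as deciding whether an arbitrary system of polynomial equations has a real solution. This holds already in the plane, with $k$ part of the input (Theorem 1). It also holds for $k=d+2$, with $d$ part of the input (Theorem 2), although for $k\le d+1$ the linearization adds no spurious partition at all. Thus, unless $\mathrm{NP}=\exists\mathbb{R}$, Voronoi partitions do not even have short, efficiently checkable certificates.

The planar construction also applies to nearest-prototype classifiers (Theorem 3). It gives two unconditional lower bounds as well: on the precision of the centres, and on the number of insertions needed to make a partition globally optimal (Theorem 4 and Corollary 1). Related work is discussed once the definitions are in place.

## 2. Preliminaries and Related Work

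The input is a finite set $S\subset\mathbb{Q}^d$ partitioned into nonempty classes $S_1,\dots,S_k$. Given *sites* $q_1,\dots,q_k\in\mathbb{R}^d$, the *slack* of $p\in S_i$ against $j\ne i$ is
$$\|p-q_j\|^2-\|p-q_i\|^2 .$$

**Definition 1.** The sites *realize* the partition if all slacks are nonnegative and those with $j<i$ are positive. They realize it *strictly* if all slacks are positive. We then speak of a *Voronoi partition*, or of a *strict* one.

The first notion is that of [1], where ties go to the smallest index. In any realization the sites are distinct. Our reductions produce a strict realization in the positive case. In the negative case they exclude every realization, however the classes are numbered. So the hardness results hold for both notions.

The linearization of [1] asks only for affine functions $f_i(p)=\beta_i-2a_i\cdot p$ such that $f_i(p)<f_j(p)$ whenever $p\in S_i$ and $j\neq i$. If these exist, we have a *power partition*. This is a linear feasibility problem.

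**Example 1.** The classes $\{0\},\{1\},\{2,8\},\{9\},\{10\}$ form a power partition of the line. A realization would have $q_2>0$ and $q_2+q_3\le4$, and also $q_4<10$ and $q_3+q_4\ge16$. These conditions are incompatible.

Call $(f_i)$ *Euclidean* if there are sites $q_i$ and a number $\lambda>0$ such that $\|p-q_i\|^2-\lambda f_i(p)$ does not depend on $i$. An *affine dependence* of the $a_i$ is a vector $\mu\neq0$ with $\sum\mu_i=0$ and $\sum\mu_ia_i=0$.

**Fact 1.** *If the $a_i$ are affinely independent, then $(f_i)$ is Euclidean. If they have a single affine dependence $\mu$, up to scale, and $\nu=\sum\mu_i\|a_i\|^2>0$, then $(f_i)$ is Euclidean if and only if $\kappa=\sum\mu_i\beta_i>0$.*

*Proof.* The linear terms force $q_i=\lambda a_i+v$ for a common vector $v$. The constant terms then require $\lambda\beta_i-\lambda^2\|a_i\|^2=2\lambda a_i\cdot v+c$ for a common number $c$. These equations can be solved for $(v,c)$ exactly when their left side is orthogonal to every affine dependence. With one dependence, this says $\kappa=\lambda\nu$. □

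The class $\exists\mathbb{R}$ consists of the problems that reduce in polynomial time to the existential theory of the reals. It contains NP, and it clearly contains our recognition problem. We use two known results. A *sign map* $\chi$ assigns $\pm1$ to every triple $a<b<c$ in $\{1,\dots,m\}$. It is *realized* by $z_1,\dots,z_m\in\mathbb{R}^2$ if all the quadratic forms
$$\Phi_{abc}=\chi(a,b,c)\det(z_b-z_a,\;z_c-z_a)$$
are positive.

**Fact 2** (Mnëv [3], Shor [4]). *Deciding whether a sign map is realizable is $\exists\mathbb{R}$-complete.*

**Fact 3** (Goodman, Pollack and Sturmfels [5]). *There is $c>0$ such that, for infinitely many $m$, some realizable sign map on $m$ points has no realization with integer coordinates of absolute value less than $2^{2^{cm}}$.*

When the cells of a subdivision are given in full, one can recognize Voronoi and power diagrams in polynomial time [6, 7, 8]. Here we know only finitely many points of each cell. The closest hardness result that we know is due to Bonnet, Cabello, Mohar and Pérez-Rosés [9]. They prove NP-hardness in graph metrics, where the sites are vertices. Choosing few prototypes among the data points is also NP-hard [10]. Peters [11] proves that recognizing Euclidean preference profiles is $\exists\mathbb{R}$-complete. There the voters, who correspond to our data points, are unknown too. For fixed data points and free sites, we know of no earlier hardness result. The complexity of the k-means optimization problem itself, recently studied in [12], is a separate matter.

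Several ingredients of our proofs are borrowed. Propagating a site by reflections goes back to [6]. Confining variables to tiny ranges and copying them by inequalities is standard in $\exists\mathbb{R}$ reductions [13]. Monotone signals on a grid appear in [14]. Section 4.2 uses the neighbourliness of the moment curve, and evaluates products by triangular linear systems in the manner of Valiant [15]. Section 5 uses Hartigan's one-point test [16].

## 3. Recognizing Voronoi Partitions in Fixed Dimension

Fix $\varepsilon=1/100$, and call $z$ *small* if $\|z\|_\infty\le\varepsilon$. We will place one site near each node of a grid. The displacements of the sites will be the unknowns of a system of inequalities.

### 3.1. Obtaining a System of Balanced Inequalities

For unknown points $z_v=(x_v,y_v)$, write $\rho_v=\|z_v\|^2$. A *balanced inequality* has the form
$$\sum_v(\alpha_vx_v+\alpha'_vy_v+\alpha''_v\rho_v)<0,\qquad \sum_v\alpha_v=\sum_v\alpha'_v=\sum_v\alpha''_v=0.$$

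**Lemma 1.** *From a sign map $\chi$ one can compute $O(m^3)$ balanced inequalities on $O(m^3)$ unknowns, among them $z_1,\dots,z_m$. Each has a bounded number of terms and bounded integer coefficients, and:*

1. *If $\chi$ is realizable, the system has solutions arbitrarily close to $0$.*
2. *If all unknowns are small and all left sides are at most $-\gamma<0$, then every $\Phi_{abc}$ is at least $\gamma/8$.*

*Proof.* Let $t$ be the difference of the abscissas of two new unknowns. For each triple put $u=z_b-z_a$ and $w=\chi(a,b,c)(y_c-y_a,\,x_a-x_c)$, so that $u\cdot w=\Phi_{abc}$. Put $o_{1,2}=z_a\pm(u+w)$ and $o_{3,4}=z_a\pm(u-w)$. Then
$$\|o_1\|^2+\|o_2\|^2-\|o_3\|^2-\|o_4\|^2=8\Phi_{abc}.$$
Introduce four unknowns $z'_1,\dots,z'_4$ for this triple, and require
$$\|z'_i-o_i\|_\infty<t\quad(i=1,\dots,4),\qquad \rho'_3+\rho'_4-\rho'_1-\rho'_2+t<0 .$$
These are seventeen balanced inequalities.

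For the first claim, shrink a realization of $\chi$, set $z_i'=o_i$, and take $t>0$ tiny. For the second, note that $\|o_i\|_\infty\le5\varepsilon$, so $|\rho_i'-\|o_i\|^2|\le12\varepsilon t$. Hence $8\Phi_{abc}\ge\gamma+t-48\varepsilon t\ge\gamma$. □

For a point $P\in\mathbb{R}^2$, called a *pole*, define
$$\sigma_P(z)=\|z-P\|^2-\|P\|^2=\|z\|^2-2P\cdot z .$$
This expression is affine in $P$. Take $P_1=(4,1)$, $P_2=(5,1)$ and $P_3=(4,2)$. Then
$$2x=\sigma_{P_1}-\sigma_{P_2},\qquad 2y=\sigma_{P_1}-\sigma_{P_3},\qquad \rho=6\sigma_{P_1}-4\sigma_{P_2}-\sigma_{P_3}.$$
After multiplication by 2, each inequality of Lemma 1 therefore reads
$$\sum_{v}\sum_{h=1}^3\lambda_{v,h}\,\sigma_{P_h}(z_v)<0,\qquad \sum_v\lambda_{v,h}=0\quad(h=1,2,3).\tag{1}$$
The $\lambda_{v,h}$ are integers with $\sum|\lambda_{v,h}|\le C$, for an absolute integer constant $C$.

Let $Q=(1,4)$ and $M=17C$. Let $\mathcal Q$ be the set of the points
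$$\frac{MQ+\sum_hn_hP_h}{M+\sum_hn_h},\qquad n_h\in\mathbb{Z},\quad\sum_h|n_h|\le C.$$
This is a fixed finite set, within $\ell_\infty$-distance $1/4$ of $Q$. Each of its points is linearly independent of each $P_h$. All these poles lie in the box $\Pi=[3/4,5]^2$.

### 3.2. Folding a Grid of Sites

Take sequences $X_{-2}<\dots<X_{W+2}$ and $Y_{-2}<\dots<Y_{H+2}$, with $W$ and $H$ even. In each sequence the first and last gaps equal $\varepsilon$, and all other gaps lie in $[7,10]$. Columns $0,\dots,W$ and rows $0,\dots,H$ are called *regular*.

There is one class for each node $(a,b)$ that lies in a regular row or in a regular column. Let $k$ be the number of classes. The *nominal position* of the node is $(X_a,Y_b)$, and its *nominal cell* is its Voronoi cell in the full grid. We write its site as
$$q_{a,b}=\big(X_a+(-1)^ax,\;Y_b+(-1)^by\big)$$
and call $z=(x,y)$ its *folded position*.

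A *link* joins two consecutive nodes of a regular row or of a regular column. The links form a connected graph. Let $\eta=\varepsilon/(40k)$. For each link, take coordinates centred at its nominal midpoint, with the first axis along the link. Put the two *fence points* $(-\eta,\pm1)$ in the class on the negative side, and the two fence points $(\eta,\pm1)$ in the other class.

**Lemma 2.** *In every realization, all folded positions are small.*

*Proof.* Let $Z$ be the largest $\ell_\infty$-norm of a folded position. Fix a link, and let $q,q'$ be its sites in the coordinates just described. Put $D=q'-q$ and $c=D\cdot(q+q')$, so that
$$\|p-q'\|^2-\|p-q\|^2=c-2p\cdot D.$$
The four fence points give $|c|+2|D_2|\le2\eta D_1$. Since $D\ne0$, we have $D_1>0$. It follows that
$$|D_2|\le\eta(10+2Z),\qquad |q_1+q_1'|\le\frac{|c|+|D_2|\,|q_2+q'_2|}{D_1}\le2\eta+2\eta Z .$$
Up to sign, these two quantities are the coordinates of the difference of the two folded positions. By connectivity, any two folded positions differ by at most $k\eta(10+2Z)$ in each coordinate.

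For a link between columns $-2$ and $-1$, the inequality $D_1>0$ says $x+x'<\varepsilon$. Between columns $W+1$ and $W+2$ it says $x+x'>-\varepsilon$. The same holds for ordinates. Therefore $Z\le\varepsilon/2+k\eta(10+2Z)$, which gives $Z\le\varepsilon$. □

### 3.3. Transmitting One Inequality

Consider a link between regular nodes $(a,b)$ and $(a+1,b)$, and let $g=X_{a+1}-X_a$. A *probe* with offset $\tau\in[-2,2]$ is the data point
$$\big(X_a+g/2,\;Y_b+(-1)^b\tau\big).$$
Its squared distance to either site is $\|z-P\|^2$, where $z$ is the folded position of that site and $P=((-1)^ag/2,\tau)$. So if we put the probe in the class with folded position $z$, its slack against the other end $z'$ is
$$\sigma_P(z')-\sigma_P(z).$$
We call this *the* slack of the probe. Vertical links are treated symmetrically.

Fence points are interior to their nominal cells, and probes are interior to nominal edges. Thus, once all folded positions are close enough to $0$, the slacks of the probes are the only ones that can fail to be positive.

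A *rigid link from $z$ to $z'$* carries two probes. The one with offset $1/4$ goes to the class of $z$, and the one with offset $-1/4$ goes to the class of $z'$. In a realization at least one of the two has positive slack, since ties between two classes always go the same way. We denote by $\gamma$ the smallest positive slack of a probe.

**Lemma 3.** *In every realization, a rigid link satisfies $\sigma_P(z')-\sigma_P(z)\ge\gamma/2$ for all $P\in\Pi$. Conversely, let $e$ be the coordinate unit vector perpendicular to the link. If $z$ and $z'=z-\theta e$ are small and $\theta>0$, then both probes have positive slack.*

*Proof.* By symmetry the link is horizontal. Its poles are $A=(\alpha,1/4)$ and $B=(\alpha,-1/4)$, with $|\alpha|\ge7/2$. With $o=(z+z')/2$, we have
$$\sigma_P(z')-\sigma_P(z)=-2(z'-z)\cdot(P-o).\tag{2}$$
The converse statement follows at once from (2).

For the direct statement, $o$ is small by Lemma 2. Write $P-o=a(A-o)-b(B-o)$. The first coordinate gives $|a-b|\le5.01/3.49<1.5$. The second gives
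$$(a+b)/4=P^{(2)}-o^{(2)}+(a-b)o^{(2)}\ge0.725,$$
where superscripts denote coordinates. So $a,b>1/2$. By (2), $\sigma_P(z')-\sigma_P(z)$ is $a$ times the slack of the first probe plus $b$ times the slack of the second. □

We now fix the gaps. Choose an even constant $L$, and cut the gaps between regular nodes into blocks of $L$. In each block of column gaps, let the gaps of even index include $8$ and $10$. In each block of row gaps, let them include twice the ordinate of every point of $\mathcal Q$. All remaining gaps other than the four extreme ones equal $8$.

The nodes $(Li,Lj)$ are *junctions*. We identify a junction with its folded position. The $L$ links between adjacent junctions $c$ and $c'$ may be turned into a *wire from $c$ to $c'$* in two ways:

- In a *rigid wire*, all the links are rigid and directed towards $c'$.
- A *$P$-wire* is the same, except that one link carries only a single probe, with pole $P$, placed in the class nearer to $c$.

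By the choice of gaps, horizontal $P$-wires exist for $P\in\{P_1,P_2,P_3\}$, and vertical ones exist for $P\in\mathcal Q$.

**Lemma 4.** *In every realization, a $P$-wire satisfies $\sigma_P(c')-\sigma_P(c)\ge\gamma/2$, and a rigid wire satisfies this for all $P\in\Pi$.*

*Conversely, let $c,c'$ be close to $0$. Suppose that $\sigma_P(c)<\sigma_P(c')$ for a $P$-wire, or that $c'=c-\theta e$ with $\theta>0$ for a rigid wire. Then the inner sites can be placed close to $0$ so that all probes of the wire have positive slack.*

*Proof.* The first part follows by adding along the wire, which contains a rigid link. For a rigid wire, the converse follows by interpolating linearly. For a $P$-wire, advance from $c$ in tiny steps in direction $-e$, and go backwards from $c'$ in tiny steps in direction $e$, until the single probe is reached. Its slack is positive by continuity. □

### 3.4. The Reduction

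**Theorem 1.** *For every fixed $d\ge2$, with $k$ part of the input, recognizing Voronoi partitions is $\exists\mathbb{R}$-complete, and so is recognizing strict ones. In the plane this holds even for polynomially bounded integer coordinates and at most 12 points per class.*

*Proof.* Let the system (1) have $N$ unknowns and $r$ inequalities. Take $W=2rL$ and $H=(6N+1)L$. In this proof, rows and columns are those of the junctions.

*Unknowns.* The unknown $z_v$ receives rows $6v-5,\dots,6v$. Their six junctions in column $0$ are joined by rigid wires directed upwards, and $z_v$ is represented by the third of them. The first three rows are *lower rows*, with poles $P_1,P_2,P_3$. The last three are *upper rows*, with the same poles.

In a row with pole $P$, consecutive junctions are joined by $P$-wires. These are directed away from column $0$ in an upper row, and towards it in a lower row. By Lemma 4, in a realization every junction $c$ of the row satisfies
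$$\sigma_P(c)\ge\sigma_P(z_v)\ \text{ (upper row)},\qquad \sigma_P(c)\le\sigma_P(z_v)\ \text{ (lower row)}.\tag{3}$$

*Inequalities.* The $\ell$-th inequality receives a *ring* of junctions $c_0,c_1,\dots,c_T=c_0$. The ring climbs column $2\ell-1$ from row $0$ to row $6N+1$, descends column $2\ell$, and closes along row $0$.

Each nonzero coefficient $\lambda_{v,h}$ becomes the *weight* of one junction of the ascending column. This junction lies in a row of $z_v$ with pole $P_h$: the upper one if the coefficient is positive, and the lower one otherwise. All other junctions have weight $0$. Let $\lambda_t$ be the weight of $c_t$, and let $R_t$ be the pole of its row (arbitrary in rows $0$ and $6N+1$). Put
$$\Lambda_t=M+\sum_{u\le t}\lambda_u,\qquad Q_t=\frac1{\Lambda_t}\Big(MQ+\sum_{u\le t}\lambda_uR_u\Big)\in\mathcal Q .$$
Join $c_{t-1}$ to $c_t$ by a $Q_{t-1}$-wire if the step is vertical, and by a rigid wire if it is horizontal. Write
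$$G_t=\sigma_{Q_{t-1}}(c_t)-\sigma_{Q_{t-1}}(c_{t-1}).$$

Since $\sigma_P$ is affine in $P$, we have $\Lambda_t\sigma_{Q_t}=\Lambda_{t-1}\sigma_{Q_{t-1}}+\lambda_t\sigma_{R_t}$. Since the inequality is balanced, $\Lambda_T=\Lambda_0$ and $Q_T=Q_0$. Summing around the ring gives the following identity, valid for arbitrary folded positions:
$$\sum_t\lambda_t\sigma_{R_t}(c_t)=-\sum_t\Lambda_{t-1}G_t.\tag{4}$$

*A realization yields a solution.* By (3), the left side of (1) is at most the left side of (4). By Lemma 4, every $G_t$ is at least $\gamma/2$, and $\Lambda_{t-1}\ge16$. So the left side of (1) is at most $-2\gamma$. Lemmas 1 and 2 now give
$$z_1,\dots,z_m\text{ are small, and }\ \Phi_{abc}\ge\gamma/8\ \text{ for all triples}.\tag{5}$$

*A solution yields a strict realization.* Suppose that $\chi$ is realizable. Take a solution $(z_v)$ very close to $0$, and then a much smaller $\theta>0$. Place the six junctions of $z_v$ in column $0$ at $z_v-(j-3)\theta e_1$, for $j=1,\dots,6$. Along each row, prescribe values of $\sigma_P$ that start at the value in column $0$ and change by $\theta$ at each junction, increasing in the direction of the wires.

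In each ring set $c_0=0$ and $c_{T-1}=\theta e_2$, and choose $c_1,\dots,c_{T-2}$ in turn.

- After a vertical step, choose $c_t$ so that $G_t=\theta$ and so that $\sigma_{R_t}(c_t)$ has its prescribed value, if there is one. This is possible because $z\mapsto(\sigma_{Q_{t-1}}(z),\sigma_{R_t}(z))$ is a local diffeomorphism fixing $0$. In the top row we may take $R_t=P_1$ and the value $0$.
- After the horizontal step at the top, put $c_t=c_{t-1}-\theta e_2$.

Only the wire entering $c_{T-1}$ remains to be checked. All other $G_t$ are $O(\theta)$, and the left side of (4) is within $O(\theta)$ of the negative left side of (1). Hence $G_{T-1}>0$.

Complete the wires by Lemma 4, and leave every other site at its nominal position. All folded positions tend to $0$ with $(z_v)$ and $\theta$, so we have a strict realization.

There are $n=O(m^6)$ points, and they have a common denominator of size $O(k)$. Each class has at most four links, and receives at most three points from each. By Fact 2, this settles $d=2$.

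*Higher dimensions.* Replace each data point $p$ by the points $(p,\tau)$ with $\tau\in\{\pm1\}^{d-2}$. At one regular node, attach along each new axis four more nodes, at displacements $\pm8$ and $\pm(8+\varepsilon)$. Index them by $\pm1$ and $\pm2$, and fold the new coordinate as before. Fence the new links with the points $\{\pm\eta\}\times\{\pm1\}^{d-1}$, and compute $\eta$ from the new $k$.

Lemma 2 keeps its proof, with $\sum_{u\ge2}|D_u|$ in place of $|D_2|$. Now let $p$ be a probe of class $i$, on a link to class $j$. The last $d-2$ coordinates of $q_j$ form a point $\tau$ of the cube $[-1,1]^{d-2}$. Slacks are affine in the data point, so the inequality required of the copies of $p$ also holds at $(p,\tau)$. There it implies the same inequality for the projections of the two sites to the plane. Thus (5) follows as before. For the converse, keep all new coordinates nominal. □

## 4. Particular Cases of Special Interest

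The algorithms of [1] are meant for few clusters in high dimension. In that regime there is a sharp transition.

### 4.1. The Linear Cases

**Proposition 1.** *If $k\le d+1$, then Voronoi partitions, strict Voronoi partitions and power partitions coincide. If $k\le d+1$ or $d=1$, both recognition problems are solvable in polynomial time.*

*Proof.* A realization gives a power partition: take $f_i(p)=\|q_i\|^2+i\theta-2q_i\cdot p$ with $\theta>0$ tiny. Conversely, if $k\le d+1$, perturb the functions of a power partition so that the $a_i$ become affinely independent, and apply Fact 1. On the line, the sites must be ordered like the classes, and their consecutive midpoints must separate the classes. These conditions are linear. □

### 4.2. One More Cluster ($k=d+2$)

By Fact 1, only one nonlinear condition is now added to the linear ones. We show that it can encode an arbitrary quartic form.

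**Theorem 2.** *Both recognition problems are $\exists\mathbb{R}$-complete on instances with $k=d+2$, where $d$ is part of the input.*

*Proof.* Below, the numbers $C_1,C_2,C_3,1/\delta,1/\delta'$ have polynomially many bits and are computable in polynomial time, by Cramer's rule. Tuples of affine functions are measured by their largest coefficient.

*Step 1: a quartic form.* Given $\chi$, introduce variables $u$ and $v_{abc}$, and let
$$F=u^4-\sum_{a<b<c}\big(\Phi_{abc}-u^2-v_{abc}^2\big)^2 .$$
If $F>0$, then every $\Phi_{abc}$ is positive. Conversely, if they are all positive, we can take $u>0$ and make every bracket vanish. So $F$ takes a positive value exactly when $\chi$ is realizable.

Write $F$ as a sum of polynomially many products $\alpha_1\alpha_2\alpha_3\alpha_4$, where each factor is a variable or its negative. For each product create two *twin chains* of four indices. They carry the linear forms
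$$(\alpha_1,\alpha_2,\alpha_3,\alpha_4)\qquad\text{and}\qquad(-\alpha_1,\alpha_2,\alpha_3,-\alpha_4).$$
Add a chain with a single index $*$, carrying $-\zeta$ for a new variable $\zeta$. Add two indices $\tau,\tau'$ that belong to no chain and carry $0$. Number all these indices $6,\dots,k-1$, and let $\xi_c$ be the form carried by $c$.

*Step 2: a linear space of tuples.* The classes are $0,\dots,k-1$. A point of $\mathbb{R}^d$, with $d=k-2$, has coordinates $w_1,\dots,w_4,y_6,\dots,y_{k-1}$. We view affine functions as linear forms, using an extra coordinate $x_0=1$. Let $w(i)=\sum_{h=1}^4w_hi^h$, and define
$$g_i=w(i)\quad(i\le5),\qquad g_c=\begin{cases}w(c)+y_c-x_0&\text{if $c$ starts a chain},\\ w(c)+y_c&\text{for the other }c\ge6.\end{cases}$$

Let $\mathcal L$ be the linear space of tuples $f_i=s\,g_i+E_i$, where $s$ and the variables range over $\mathbb{R}$. Here $E_5=\sum_c\xi_cy_c$, and $E_c=-\xi_{c'}y_{c'}$ if $c$ has a predecessor $c'$ in its chain. All other $E_i$ are zero.

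Consider any tuple $f$ near $g$ with $f_0=0$. The functions $f_i$ with $i\ne5$ have a unique common zero $p^*$. The slopes have a single affine dependence $\mu$, which we normalize by $\mu_5=1$. Then $\kappa(f)=\sum\mu_if_i(p^*)=f_5(p^*)$.

At $g$, the dependence is the fifth forward difference on $0,\dots,5$. So $4\nu(g)$ is the fifth difference of $i^2+i^4+i^6+i^8$ at $0$, which is positive. Choose $C_1$ so that all of the above holds within distance $1/C_1$ of $g$, with $\nu>0$ and with $\kappa$ being $C_1$-Lipschitz there.

For $f\in\mathcal L$ with $s=1$, the point $p^*$ is explicit. It has $w=0$, $y_c=1$ at the start of each chain, and $y_c=\xi_{c'}y_{c'}$ along each chain. In $f_5(p^*)$ the terms of degree less than four cancel between twins. By homogeneity,
$$\kappa(f)=2F/s^3-\zeta\qquad\text{for }f\in\mathcal L\text{ near }g.\tag{6}$$

*Step 3: equations for $\mathcal L$.* We use the ordered pairs $(0,5)$, $(0,i)$ and $(i,5)$, for $i\notin\{0,5\}$. For such a pair $(i,j)$, write $D=f_j-f_i$. Let $U_{ij}\subset\mathbb{R}^{d+1}$ be the subspace on which $D$ vanishes for all $f\in\mathcal L$.

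We claim that a tuple with $f_0=0$ lies in $\mathcal L$ as soon as $D$ vanishes on $U_{ij}$ for every pair. This hypothesis says that each $D$ agrees with that of some member of $\mathcal L$. Using the pair $(0,5)$, subtract a member of $\mathcal L$ so that $f_5=0$. For $i\notin\{0,5\}$, the other two pairs give
$$f_i=s'g_i+E'_i,\qquad -f_i=s(g_5-g_i)+E_5-E_i,$$
where $E'$ and $E$ come from two choices of the variables. As $w(i)$ and $w(5)$ are linearly independent, $s=s'=0$. If $i$ has no predecessor, then $f_i=0$. If it has a predecessor $c'$, then $f_i$ is a multiple of $y_{c'}$. The coefficient at the twin of $c'$ in the second expression is $\pm\xi_{c'}$, so $\xi_{c'}=0$. Again $f_i=0$, and the claim is proved.

*Step 4: the data.* For each pair $(i,j)$, let $b$ be the point with $y=0$ and
$$w(T)=2k\big((T-i)^2(T-j)^2-i^2j^2\big)+\alpha T.$$
Here $\alpha\in[-1,1]$ is chosen so that $g_i(b)=g_j(b)$. Every other $g_l(b)$ is then strictly larger.

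Write $e_c$ for the unit vector of $y_c$. Let $e=e_\tau$, unless $\tau\in\{i,j\}$, in which case let $e=e_{\tau'}$. Both $b$ and $e$ lie in $U_{ij}$.

To *impose* a vector $v\in\mathbb{R}^{d+1}$ on the pair, we put $b-\delta'e$ in class $j$ and $b+\delta'(v-e)$ in class $i$, both rescaled to $x_0=1$. We take $\delta'>0$ so small that $x_0$ is positive before rescaling, and that $g_i,g_j$ are still the two smallest functions at these points. If the two points satisfy the required comparisons between $f_i$ and $f_j$, then $D(v)\ge0$. Conversely, they satisfy them strictly whenever
$$D(b)=0\quad\text{and}\quad D(v)>D(e)>0.\tag{7}$$

We impose the following vectors.

- (a) On every pair, $2e\pm u'$, where $u'$ runs over a rational basis of $U_{ij}$ whose vectors have $\ell_1$-norm less than 1.
- (b) On $(0,5)$, the vectors $\delta v_0\pm e_c$ for all $c\ge6$, where $v_0$ is the unit vector of $w_1$.
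- (c) On $(0,5)$, the vector $-e_*-C_3e_\tau$.

*Step 5: a realization makes $F$ positive.* Put $f_i(p)=\|p-q_i\|^2-\|p-q_0\|^2$ and $t=f_5(e_\tau)$.

By (a), $|D(u')|\le2D(e)$ for each pair, so $D(e)\ge0$. The values $D(e)$ of the pairs $(0,i)$ and $(i,5)$ add up to $f_5(e)$. This is either $t$ or $f_5(e_{\tau'})$, and the latter is bounded by a multiple of $t$ because $e_{\tau'}\in U_{05}$. So all the equations of Step 3 hold up to a multiple of $t$. Hence there is $\bar f\in\mathcal L$ with
$$\|f-\bar f\|\le C_2t,$$
where $C_2$ depends only on the bases in (a).

By (b), $|f_5(e_c)|\le\delta f_5(v_0)$ for all $c$. If $f_5(v_0)=0$, then $t=0$ and $f=\bar f=0$, which is impossible because the sites are distinct. So we may rescale $f$ to have $f_5(v_0)=5=g_5(v_0)$. Then $t\le5\delta$, and the parameters of $\bar f$ satisfy $|s-1|\le C_2t$ and $|\xi_c|\le5\delta+C_2t$. We fix $\delta$ so small that this puts $f$ and $\bar f$ within $1/C_1$ of $g$, with $s>0$.

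By (c), $\zeta\ge(C_3-C_2)t$. Since $f$ is Euclidean, Fact 1 and (6) give
$$0<\kappa(f)\le2F/s^3-\zeta+C_1C_2t .$$
With $C_3=C_2+C_1C_2$, we conclude that $F>0$.

*Step 6: a positive value of $F$ gives a strict realization.* Take $\bar f\in\mathcal L$ with $s=1$, with all variables close to $0$, and with $\zeta>0$. Put
$$f_l=\bar f_l+\theta n_l(y_\tau+y_{\tau'}),$$
where $n_0=0$, $n_5=2$, and $n_l=1$ otherwise. If $\theta>0$ is small enough relative to $\zeta$, then (7) holds for all imposed vectors. As $f$ is close to $g$, the comparisons with the other classes hold too. So the data always form a power partition. In particular, no point has received two labels.

If $F$ takes a positive value, choose the variables close to $0$ with $F>0$, and set $\zeta=F$. Then $\kappa(f)=F+O(\theta)>0$, so $f$ is Euclidean by Fact 1. □

| | $k\le d+1$, or $d=1$ | $k=d+2$, $d$ unbounded | fixed $d\ge2$, $k$ unbounded |
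|---|---|---|---|
| Power partitions | P | P | P |
| Voronoi partitions | P | $\exists\mathbb{R}$-complete | $\exists\mathbb{R}$-complete |

Table 1: Complexity of recognition.

### 4.3. Two Colours

Suppose that the data points are red or blue, and that we may place coloured *prototypes* anywhere. The prototypes are *consistent* if every data point is strictly closer to some prototype of its own colour than to all prototypes of the other colour.

**Theorem 3.** *Given red and blue points in the plane and an integer $K$, it is $\exists\mathbb{R}$-complete to decide whether there is a consistent set of at most $K$ prototypes.*

*Proof.* Membership is clear, since we may assume $K\le n$. For hardness, start from the planar instance $S$ of Theorem 1. Colour the nominal cells of the full grid like a chessboard, and let $K$ be their number. Each point of $S$ takes the colour of the cell of its class.

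Choose a rational *anchor* in the interior of each cell, with the colour of that cell. Choose the anchors one at a time, so that no line joining an anchor to another anchor, or to a point of $S$, contains a vertex of the nominal diagram. Each choice only has to avoid polynomially many lines.

Consider the anchor of a cell, and any anchor or point of $S$ that has the same colour but belongs to another cell. The segment between them leaves the first cell through the interior of an edge, and enters a cell of the opposite colour. Add a *blocker* of that opposite colour on the segment, in the interior of that cell.

If $\chi$ is realizable, there are strict realizations arbitrarily close to the nominal positions. Together with the nominal positions of the sixteen unused corner nodes, they give $K$ consistent prototypes.

Conversely, given consistent prototypes, assign each point to a nearest one, breaking ties by index. The regions are convex, and the data in each region have a single colour. The blockers force the $K$ anchors into $K$ different regions. They also keep each point of $S$ out of the regions of all other anchors of its colour, so it lies in the region of its own anchor. The corresponding prototypes therefore realize the partition of $S$, for some numbering of the classes. □

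## 5. Global Optimality after Insertions

Say that a partition of $S$ is *attainable* if, for some finite $T\supseteq S$, an optimal k-means clustering $(T_1,\dots,T_k)$ of $T$ satisfies $T_i\cap S=S_i$ for all $i$.

**Proposition 2.** *A partition is attainable if and only if it is a strict Voronoi partition. In that case $T$ can be chosen with a unique optimal clustering. Moreover, the centroids of any optimal clustering of $T$ satisfy*
$$\|p-q_j\|^2-\|p-q_i\|^2\ge\frac{\|q_i-q_j\|^2}{4|T|}>0\qquad(p\in T_i,\ j\neq i).\tag{8}$$

*Proof.* The centroids of an optimal clustering are distinct. Otherwise we could merge two clusters at no cost, and then gain by splitting off one point.

Let $n_i=|T_i|$. Moving $p$ from $T_i$ to $T_j$ cannot reduce the cost. For $n_i\ge2$ this means
$$\frac{n_j}{n_j+1}\|p-q_j\|^2\ge\frac{n_i}{n_i-1}\|p-q_i\|^2.$$
For $n_i=1$ we have $p=q_i$. In both cases the slack is at least $\|p-q_j\|^2/(n_j+1)$, and $\|p-q_j\|\ge\|q_i-q_j\|/2$. This proves (8), and with it one implication.

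Conversely, take a strict realization, and insert $K$ new points within distance $1/K$ of each site. The optimal cost stays bounded as $K\to\infty$. So every optimal clustering has a centroid within $O(K^{-1/2})$ of each site. For large $K$ these are all its centroids, and each point has a unique nearest centroid, the intended one. □

Thus a list that is precomputed from $S$, and is to serve for arbitrary future insertions, must contain every strict Voronoi partition. It needs no other partition into $k$ nonempty classes. Some of its members, however, are extremely hard to reach.

**Theorem 4.** *There is $c'>0$ such that, for infinitely many $n$, some strict Voronoi partition of $n$ planar points with polynomially bounded integer coordinates has the following property. In every realization, there are $i\ne j$ and $p\in S_i$ with*
$$0<\|p-q_j\|^2-\|p-q_i\|^2\le2^{-2^{c'n^{1/6}}}\,\|q_i-q_j\|^2 .$$
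*In particular, every rational realization needs $2^{\Omega(n^{1/6})}$ bits.*

*Proof.* Apply the planar reduction to a sign map from Fact 3. The inequality to be proved is invariant under scaling, so we may work before clearing denominators.

Every realization satisfies (5). Since $\Phi_{abc}\le8\varepsilon^2$, we have $\gamma\le64\varepsilon^2$. Round the coordinates of $z_1,\dots,z_m$ to the nearest multiples of $\gamma$. This changes each $\Phi_{abc}$ by at most $8\varepsilon\gamma+2\gamma^2<\gamma/8$. So $\chi$ has an integer realization with coordinates smaller than $1/\gamma$ in absolute value, and therefore $\gamma\le2^{-2^{cm}}$.

The number $\gamma$ is the slack of a probe, the two sites of its link are at distance more than 1, and $n=O(m^6)$. This proves the inequality. Finally, for integer data and sites with $B$-bit rational coordinates, a positive slack is at least $2^{-O(B)}\|q_i-q_j\|^2$. □

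**Corollary 1.** *With $k$ part of the input, deciding whether a partition of a planar set is attainable is $\exists\mathbb{R}$-complete. For infinitely many $n$, some attainable partition of $n$ planar points needs $2^{2^{\Omega(n^{1/6})}}$ inserted points, wherever they are placed.*

*Proof.* The first claim follows from Proposition 2 and Theorem 1. For the second, compare (8) with Theorem 4. □

## 6. Conclusion

The linearization of [1] describes the Voronoi partitions exactly when $k\le d+1$. With one more cluster in high dimension, or with many clusters in the plane, separating its genuine partitions from its spurious ones is $\exists\mathbb{R}$-complete. Spurious candidates do not affect the correctness of those algorithms. Our results show that no polynomial-time rule can discard precisely the spurious ones unless $\mathrm{P}=\exists\mathbb{R}$. Unconditionally, an enumeration that outputs rational sites for every strict Voronoi partition must handle numbers of superpolynomial length.

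Two questions remain open. The sign vectors of [1] record, at each data point, the comparison between every two sites, whereas a partition constrains only the comparisons with the winning site. We have not determined the complexity of recognizing feasible full sign vectors. Also, Corollary 1 allows arbitrarily many insertions, and it would be useful to characterize the partitions that can become optimal after only a few.

## References

[1] C. Tîrnăucă, D. Gómez-Pérez, J. L. Balcázar, J. L. Montaña, Global optimality in k-means clustering, Information Sciences 439–440 (2018).

[2] M. Inaba, N. Katoh, H. Imai, Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering, in: Symposium on Computational Geometry, 1994.

[3] N. E. Mnëv, The universality theorems on the classification problem of configuration varieties and convex polytopes varieties, in: Lecture Notes in Mathematics 1346, Springer, 1988.

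[4] P. W. Shor, Stretchability of pseudolines is NP-hard, in: Applied Geometry and Discrete Mathematics, AMS, 1991.

[5] J. E. Goodman, R. Pollack, B. Sturmfels, Coordinate representation of order types requires exponential storage, in: STOC, 1989.

[6] P. F. Ash, E. D. Bolker, Recognizing Dirichlet tessellations, Geometriae Dedicata 19 (1985).

[7] D. Hartvigsen, Recognizing Voronoi diagrams with linear programming, ORSA Journal on Computing 4 (1992).

[8] S. Borgwardt, R. M. Frongillo, Power diagram detection with applications to information elicitation, arXiv:1711.06207.

[9] É. Bonnet, S. Cabello, B. Mohar, H. Pérez-Rosés, The inverse Voronoi problem in graphs, arXiv:1811.12547.

[10] G. Wilfong, Nearest neighbor problems, International Journal of Computational Geometry and Applications 2 (1992).

[11] D. Peters, Recognising multidimensional Euclidean preferences, in: AAAI, 2017.

[12] T. Bai, F. Fomin, X. Xu, Exact Euclidean k-means: faster in the plane, hard beyond it, arXiv:2612.26377.

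[13] M. Abrahamsen, T. Miltzow, N. Seiferth, Framework for ∃R-completeness of two-dimensional packing problems, in: FOCS, 2020.

[14] D. Marx, A. Sidiropoulos, The limited blessing of low dimensionality, in: Symposium on Computational Geometry, 2014.

[15] L. G. Valiant, Completeness classes in algebra, in: STOC, 1979.

[16] M. Telgarsky, A. Vattani, Hartigan's method: k-means clustering without Voronoi, in: AISTATS, 2010.
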